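\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pla}{\mathsf{Pla}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\eve}{\texttt{Eve}}
\newcommand{\adam}{\texttt{Adam}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\WT}{\mathrm{WinTop}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ba}{\boldsymbol{a}}

\title{An Elementary Decision Procedure for Equilibria\\ in Multi-Topology Games}
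\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-topology game is a concurrent game that is played according to one of finitely many transition functions, called topologies. The players see the states but are not told the topology. A strategy profile is a Conservative Nash Equilibrium (CNE) if no player can deviate so as to win in a strict superset of her winning topologies.

Almagor and Guendelman proved that, for parity objectives and deterministic strategies, the existence of a CNE is decidable in 2-EXPTIME. Their proof rests on an algorithm for three-player games with partial information, which in turn uses determinization of $\omega$-automata.

We give a short proof of the same theorem from first principles. It is a single reduction to a two-player Muller game with perfect information, and it uses no automata. The same reduction recovers their EXPTIME bound for Greedy Nash Equilibria, and a small refinement lowers the bound for CNE to EXPSPACE.
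\end{abstract}

\section{Introduction}
\label{sec:intro}

Concurrent games on graphs describe components that act simultaneously and pursue separate goals. Sometimes the components can observe the system without knowing how their actions are wired into it, for instance because they are not told which port they occupy. Almagor and Guendelman~\cite{AG} introduced \emph{Multi-Topology Games (MTGs)} for this situation. An MTG has several transition functions, or \emph{topologies}, and each player must use one strategy for all of them.

The payoff of a player is thus the set of topologies in which she wins. In a \emph{Conservative Nash Equilibrium (CNE)} no player can replace this set by a strict superset. In a \emph{Greedy Nash Equilibrium (GNE)} no player can win in any topology outside it. The main theorem of~\cite{AG} places the existence of a CNE in 2-EXPTIME. There, and throughout this paper, objectives are parity conditions and strategies are deterministic.

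The difficulty lies in an alternation of quantifiers: we seek a profile such that, for every deviation, some topology makes the deviation fail. In~\cite{AG} the three quantifiers become the three players of a partial-information game, which is solved by a theorem of Chatterjee and Doyen~\cite{CD}. As explained in~\cite{AG}, the algorithm behind that theorem consists of three further reductions, one of which determinizes a parity automaton.

We handle the alternation directly, by reasoning about \emph{claims} of the form ``from here on, no single strategy of Player $p$ wins in all the topologies of $K$''.

\begin{example}
Consider the following one-player game from~\cite{AG}. The first action leads to one of two sinks, $\mathit{win}$ and $\mathit{lose}$. In topology $t_1$, action $1$ leads to $\mathit{win}$ and action $2$ to $\mathit{lose}$. In $t_2$ the actions are exchanged. Initially the claim about $\{t_1,t_2\}$ is true, although the claims about $\{t_1\}$ and $\{t_2\}$ are false. Its truth can be justified one step later: action $1$ takes $t_2$ to $\mathit{lose}$, action $2$ takes $t_1$ there, and at $\mathit{lose}$ both singleton claims are true.
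\end{example}

This pattern is general. Any action of the deviator splits $K$ according to the next state, and a true claim passes to one of the parts. A finite set can shrink only finitely often, so the remaining topologies eventually move together along a single play. The claim is then checked by looking at that play. These two observations turn the problem into a two-player game with perfect information.

The resulting proof of the 2-EXPTIME bound (Theorem~\ref{thm:cne}) consists of three short lemmas. Its only external ingredient is the textbook algorithm for Muller games, whose proof we include. We also obtain the EXPTIME bound of~\cite{AG} for GNE (Theorem~\ref{thm:gne}). With one further argument, which the main proof does not need, we place CNE existence in EXPSPACE (Theorem~\ref{thm:space}).

\paragraph{Related Work}
The closest work is~\cite{AG}. Besides the model and the statements of Theorems~\ref{thm:cne} and~\ref{thm:gne}, we take from it the opening step of fixing the winning topologies of each player and considering enlargements by one topology. Its arXiv version has a second decision procedure, through strategy logic with imperfect information~\cite{SL}, which gives a 3-EXPTIME bound. We know of no other proof of the theorem.

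Reducing equilibria to a zero-sum game in which one side proposes action profiles is the idea of the suspect game of Bouyer, Brenguier, Markey and Ummels~\cite{BBMU}, which Bouyer~\cite{B} extended to public signals. Our game can be read as a suspect game in which each suspect comes with a set of topologies, and the proposing side chooses how to update these sets.

That the set of possible transition functions can only shrink is a basic tool for multiple-environment Markov decision processes~\cite{RS,VJJ,SVJ}. The recursion in Appendix~\ref{apx:space} follows the pattern of the PSPACE algorithms in~\cite{VJJ,SVJ}. Finally, keeping a set of pending obligations is the usual way to remove alternation from automata. When obligations can recur only through self-loops, one acceptance condition per obligation suffices. This is how Gastin and Oddoux~\cite{GO} treat very weak alternating automata, and our winning condition adapts their idea.

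\paragraph{Paper organization}
Section~\ref{sec:prelim} recalls the model and Section~\ref{sec:claims} introduces claims. Section~\ref{sec:cne} proves the main theorem, and Section~\ref{sec:gne} treats GNE. Section~\ref{sec:discussion} gives extensions and open problems.

\section{Preliminaries}
\label{sec:prelim}

An \emph{MTG} is a tuple $\G=\langle \Pla,\St,s_0,\Act,\Top,(\delta_t)_{t\in\Top},(\alpha_{t,p})_{t\in\Top,p\in\Pla}\rangle$. Here $\Pla$, $\St$, $\Act$ and $\Top$ are finite nonempty sets of players, states, actions and topologies, and $s_0$ is the initial state. Topology $t$ has a transition function $\delta_t:\St\times\Act^{\Pla}\to\St$ and gives Player $p$ the parity objective $\alpha_{t,p}\subseteq\St^\omega$. Such an objective assigns a natural number to each state. It contains $\rho$ if the least number assigned to a state of $\Inf(\rho)$ is even, where $\Inf(\rho)$ is the set of states occurring infinitely often in $\rho$. As in~\cite{AG}, transition functions are given as tables, and $|\G|$ is the length of the description of $\G$.

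A \emph{history} is any word in $s_0\St^*$, whether or not some topology can produce it. A \emph{strategy} maps histories to actions. A \emph{profile} $\bs=(\sigma_p)_{p\in\Pla}$ has one strategy per player, and so maps each history $h$ to an \emph{action profile} $\bs(h)\in\Act^{\Pla}$. We write $\ba[p\mapsto b]$ and $\bs[p\mapsto\tau]$ for the result of replacing the component of Player $p$.

The \emph{outcome} $\out_t(\bs,h)$ of $\bs$ in topology $t$ after $h=s_0\cdots s_j$ is the infinite word $s_0s_1\cdots$ that extends $h$ by $s_{i+1}=\delta_t(s_i,\bs(s_0\cdots s_i))$ for $i\ge j$. The \emph{winning topologies} of Player $p$ are
\[
\WT_p(\bs)=\{t\in\Top\mid \out_t(\bs,s_0)\in\alpha_{t,p}\}.
\]
The profile $\bs$ is a \emph{CNE} if there are no player $p$ and strategy $\tau$ with $\WT_p(\bs)\subsetneq\WT_p(\bs[p\mapsto\tau])$. It is a \emph{GNE} if $\WT_p(\bs[p\mapsto\tau])\subseteq\WT_p(\bs)$ for all $p$ and $\tau$.

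\section{Claims}
\label{sec:claims}

We need to express both that a player wins and that she cannot do better. To treat the two alike, we give each player $p$ a \emph{spectator} $\bar p$, who has no influence on the game and wants $p$ to lose. Formally, we set
\[
\ba[\bar p\mapsto b]=\ba,\qquad \bs[\bar p\mapsto\tau]=\bs,\qquad \alpha_{t,\bar p}=\St^\omega\setminus\alpha_{t,p}.
\]
An \emph{agent} is a player or a spectator.

\begin{definition}
A \emph{claim} is a pair $(p,K)$ of an agent $p$ and a nonempty set $K\subseteq\Top$. Given a profile $\bs$, the claim \emph{holds at} a history $h$ if for every strategy $\tau$ there is $t\in K$ with $\out_t(\bs[p\mapsto\tau],h)\notin\alpha_{t,p}$. The profile \emph{fulfils} a set of claims if they all hold at $s_0$.
\end{definition}

In particular, $(\bar p,\{t\})$ holds at $s_0$ exactly when $t\in\WT_p(\bs)$. For a tuple $T=(T_p)_{p\in\Pla}$ of subsets of $\Top$, let
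\[
F_T=\{(\bar p,\{t\})\mid p\in\Pla,\ t\in T_p\}\ \cup\ \{(p,T_p\cup\{t\})\mid p\in\Pla,\ t\in\Top\setminus T_p\}.
\]

\begin{lemma}
\label{lem:cne}
A profile $\bs$ is a CNE if and only if it fulfils $F_T$ for some $T$.
\end{lemma}
\begin{proof}
Fulfilling $F_T$ means that, for every player $p$, we have $T_p\subseteq\WT_p(\bs)$ and no strategy $\tau$ has $T_p\subsetneq\WT_p(\bs[p\mapsto\tau])$. A CNE satisfies this with $T_p=\WT_p(\bs)$. Conversely, if $\bs$ fulfils $F_T$, then taking $\tau=\sigma_p$ gives $T_p=\WT_p(\bs)$, so $\bs$ is a CNE.
\end{proof}

Next we show how a claim passes from one step to the next. Given a state $s$ and an action profile $\ba$, we say that action $b$ of agent $p$ \emph{sends} a set $L\subseteq\Top$ \emph{to} a state $u$ if $\delta_t(s,\ba[p\mapsto b])=u$ for all $t\in L$.

\begin{lemma}
\label{lem:split}
Fix a profile $\bs$, a history $h$ with last state $s$, and $\ba=\bs(h)$. If $(p,K)$ holds at $h$, then for every action $b$ of $p$ there are a state $u$ and a nonempty $L\subseteq K$ such that $b$ sends $L$ to $u$ and $(p,L)$ holds at $hu$.
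\end{lemma}
\begin{proof}
Split $K$ into the sets $K_u=\{t\in K\mid\delta_t(s,\ba[p\mapsto b])=u\}$, for $u\in\St$. Suppose that $(p,K_u)$ fails at $hu$ whenever $K_u\neq\emptyset$, and let the strategy $\tau_u$ witness this. Let $\tau$ play $b$ at $h$ and, for each such $u$, agree with $\tau_u$ on all histories with prefix $hu$. These requirements concern disjoint sets of histories, so $\tau$ exists. Every $t\in K$ lies in some $K_u$, and then
\[
\out_t(\bs[p\mapsto\tau],h)=\out_t(\bs[p\mapsto\tau_u],hu)\in\alpha_{t,p}.
\]
Thus $(p,K)$ fails at $h$, a contradiction.
\end{proof}

\section{Existence of Conservative NE is in 2-EXPTIME}
\label{sec:cne}

\begin{theorem}
\label{thm:cne}
Whether a given MTG with parity objectives has a CNE can be decided in 2-EXPTIME.
\end{theorem}

By Lemma~\ref{lem:cne}, it suffices to decide whether a given set of claims can be fulfilled. We recall Muller games in Section~\ref{sec:muller} and reduce this question to them in Section~\ref{sec:reduction}.

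\subsection{Muller Games}
\label{sec:muller}

A \emph{Muller game} is played by \eve{} and \adam{}, with perfect information, on a finite directed graph without dead ends. Each vertex belongs to one of them, and its owner picks the next vertex. Each vertex is labelled with a possibly empty subset of a set $C$ of colours. \eve{} wins a play if the set of colours seen infinitely often belongs to a family $\cW\subseteq 2^C$, given as a table.

\begin{theorem}[McNaughton~\cite{M}, Zielonka~\cite{Z}]
\label{thm:muller}
In a Muller game with $N\ge2$ vertices and $c\ge1$ colours, the vertices from which \eve{} has a winning strategy can be computed in time $(Nc)^{O(c)}$.
\end{theorem}

The standard proof is reproduced in Appendix~\ref{apx:muller}.

\subsection{Reduction to a Muller Game}
\label{sec:reduction}

In the game $\cH$ below, \eve{} reveals a profile step by step. She justifies her current claims by announcing claims for each possible next state, in the manner of Lemma~\ref{lem:split}. \adam{} only chooses which state to inspect next.

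\paragraph{Game construction}
A \emph{position} is a pair $(s,F)$ of a state and a set of claims. A \emph{round} from $(s,F)$ has two steps.
\begin{enumerate}
\item \eve{} chooses an action profile $\ba$ and a set of claims $\Phi(u)$ for every state $u$. Her move $(\ba,\Phi)$ must be \emph{legal}: for every $(p,K)\in F$ and every action $b$ of $p$, there are a state $u$ and a claim $(p,L)\in\Phi(u)$ such that $L\subseteq K$ and $b$ sends $L$ to $u$.
\item \adam{} chooses any state $u\in\St$. The next position is $(u,\Phi(u))$.
\end{enumerate}
A legal move always exists, since \eve{} may put all claims in every $\Phi(u)$.

\paragraph{Objective for $\cH$}
A round from $(s,F)$ \emph{carries} the claim $(p,K)$ if $(p,K)\in F$ and some action of $p$ sends the whole of $K$ to the state chosen by \adam{}. A claim is \emph{persistent} in a play if all but finitely many rounds carry it. \eve{} wins a play with state sequence $\rho$ if
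\[
\text{for every persistent claim $(p,K)$ there is $t\in K$ with $\rho\notin\alpha_{t,p}$.}
\]

\begin{lemma}
\label{lem:game}
A set of claims $F_0$ is fulfilled by some profile if and only if \eve{} has a winning strategy in $\cH$ from $(s_0,F_0)$.
\end{lemma}
\begin{proof}
For a play from $(s_0,F_0)$, let $(s_i,F_i)$ be the position at which round $i$ starts, and write $h_i=s_0\cdots s_i$ and $\rho=s_0s_1\cdots$.

Assume that $\bs$ fulfils $F_0$. Call a strategy of \eve{} \emph{truthful} if in every round $i$ it chooses $\ba=\bs(h_i)$ and puts in each $\Phi(u)$ only claims that hold at $h_iu$. As long as she plays in this way, all claims of $F_i$ hold at $h_i$. By Lemma~\ref{lem:split}, it is then legal to let each $\Phi(u)$ consist of all claims that hold at $h_iu$. Hence a truthful strategy exists.

Every truthful strategy wins. Indeed, consider a play consistent with it, and a claim $(p,K)$ carried by every round $i\ge j$. The claim belongs to $F_j$, so it holds at $h_j$. In each round $i\ge j$, some action $b_i$ of $p$ sends $K$ to $s_{i+1}$. Take a strategy $\tau$ with $\tau(h_i)=b_i$ for all $i\ge j$. Then $\out_t(\bs[p\mapsto\tau],h_j)=\rho$ for every $t\in K$. Since the claim holds at $h_j$, some $t\in K$ has $\rho\notin\alpha_{t,p}$.

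Conversely, fix a winning strategy of \eve{}. A history $h$ lists a sequence of choices of \adam{}, so it determines a unique finite play consistent with this strategy. Let $\bs(h)$ be the action profile that \eve{} chooses next. We show that $\bs$ fulfils $F_0$.

Let $(p,K_0)\in F_0$ and let $\tau$ be any strategy. We play as \adam{} against the fixed strategy, maintaining a claim $(p,K_i)\in F_i$. In round $i$, \eve{} makes a move $(\bs(h_i),\Phi)$. Legality, applied to $(p,K_i)$ and the action $\tau(h_i)$, gives a state $s_{i+1}$ and a claim $(p,K_{i+1})\in\Phi(s_{i+1})$ such that $K_{i+1}\subseteq K_i$ and
\begin{equation}
\label{eq:follow}
\delta_t\bigl(s_i,\bs(h_i)[p\mapsto\tau(h_i)]\bigr)=s_{i+1}\qquad\text{for all }t\in K_{i+1}.
\end{equation}
We let \adam{} choose $s_{i+1}$.

The nonempty finite sets $K_0\supseteq K_1\supseteq\cdots$ are eventually equal to some set $K$, and by~\eqref{eq:follow} the claim $(p,K)$ is persistent. As \eve{} wins, some $t\in K\subseteq K_0$ has $\rho\notin\alpha_{t,p}$. This $t$ belongs to every $K_i$, so~\eqref{eq:follow} gives $\rho=\out_t(\bs[p\mapsto\tau],s_0)$. Since $\tau$ was arbitrary, $(p,K_0)$ holds at $s_0$.
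\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cne}]
Let $m\le 2|\Pla|\cdot2^{|\Top|}$ be the number of claims. Represent $\cH$ by a graph in which a round is a path
\[
(s,F)\ \to\ (s,F,\ba,\Phi)\ \to\ (s,F,\ba,\Phi,u)\ \to\ (u,\Phi(u)).
\]
The graph has $N\le 3|\St|^2\,|\Act|^{|\Pla|}\,2^{m(|\St|+1)}$ vertices. As colours we take the states and the claims, so $c=|\St|+m$. Label $(s,F,\ba,\Phi,u)$ with $u$ and with all claims that this round does \emph{not} carry, and leave the other vertices unlabelled.

If $X$ is the set of colours seen infinitely often in a play, then $\Inf(\rho)=X\cap\St$, and the persistent claims are the claims outside $X$. The winner can thus be read off $X$, and $\cH$ is a Muller game. By Theorem~\ref{thm:muller}, it can be built and solved in time
\begin{equation}
\label{eq:time}
2^{\poly(|\G|+m)},
\end{equation}
which is doubly exponential in $|\G|$. By Lemmas~\ref{lem:cne} and~\ref{lem:game}, $\G$ has a CNE exactly when \eve{} wins from $(s_0,F_T)$ for one of the $2^{|\Pla|\cdot|\Top|}$ tuples $T$.
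\end{proof}

\section{Existence of Greedy NE is in EXPTIME}
\label{sec:gne}

The greedy notion requires no new construction.

\begin{theorem}
\label{thm:gne}
Whether a given MTG with parity objectives has a GNE can be decided in EXPTIME.
\end{theorem}
\begin{proof}
In $F_T$, replace each claim $(p,T_p\cup\{t\})$ by $(p,\{t\})$. A profile $\bs$ fulfils the new set if and only if $\WT_p(\bs[p\mapsto\tau])\subseteq T_p\subseteq\WT_p(\bs)$ for all players $p$ and strategies $\tau$. This holds for some $T$ exactly when $\bs$ is a GNE.

All these claims concern singletons, so we restrict $\cH$ to such claims. A nonempty subset of a singleton is a singleton, so the proof of Lemma~\ref{lem:game} applies unchanged. Now $m\le2|\Pla|\cdot|\Top|$, and the time~\eqref{eq:time} is singly exponential, as is the number of tuples $T$.
\end{proof}

\section{Discussion, Extensions and Future Work}
\label{sec:discussion}

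The proof uses two features of MTGs. States are visible, which lets a deviator combine strategies in Lemma~\ref{lem:split}. The topology never changes during a play, which makes the sets $K_i$ in Lemma~\ref{lem:game} decrease. The second feature is what replaces determinization.

\paragraph{Improving the upper bound}
Almagor and Guendelman suspected that their bound for CNE could be lowered. In $\cH$, \eve{} can afford to change her set of claims only exponentially many times along a play, so the game need not be stored in full. Appendix~\ref{apx:space} uses this to prove the following.

\begin{theorem}
\label{thm:space}
Given an MTG $\G$ with parity objectives and a set of claims, whether some profile fulfils the set can be decided in space $2^{\poly(|\G|)}$. In particular, CNE existence is in EXPSPACE.
\end{theorem}

\paragraph{Counting winning topologies}
A further notion, suggested in~\cite{AG} but outside the reach of the method there, requires that no player can increase the \emph{number} of her winning topologies. Take the claims $(\bar p,\{t\})$ for $t\in T_p$ and $(p,K)$ for $|K|>|T_p|$, over all players $p$. A profile $\bs$ fulfils them if and only if $T_p\subseteq\WT_p(\bs)$ and $|\WT_p(\bs[p\mapsto\tau])|\le|T_p|$ for all $p$ and $\tau$. This holds for some $T$ exactly when $\bs$ is such an equilibrium. By Theorem~\ref{thm:space}, the existence problem for this notion is in EXPSPACE as well.

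\paragraph{Lower bounds}
We prove no lower bounds, and the exact complexity of all three existence problems remains open.

\begin{thebibliography}{99}

\bibitem{AG}
S.~Almagor and S.~Guendelman.
Concurrent games with multiple topologies.
In \emph{CONCUR 2022}, LIPIcs 243, pages 34:1--34:18, 2022. arXiv:2207.02596.

\bibitem{SL}
R.~Berthon, B.~Maubert, A.~Murano, S.~Rubin, and M.~Y. Vardi.
Strategy logic with imperfect information.
\emph{ACM Transactions on Computational Logic}, 22(1), 2021.

\bibitem{B}
P.~Bouyer.
Games on graphs with a public signal monitoring.
In \emph{FoSSaCS}, 2018. arXiv:1710.07163.

\bibitem{BBMU}
P.~Bouyer, R.~Brenguier, N.~Markey, and M.~Ummels.
Pure Nash equilibria in concurrent deterministic games.
\emph{Logical Methods in Computer Science}, 11(2), 2015.

\bibitem{CD}
K.~Chatterjee and L.~Doyen.
Games with a weak adversary.
In \emph{ICALP}, pages 110--121, 2014.

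\bibitem{GO}
P.~Gastin and D.~Oddoux.
Fast LTL to B\"uchi automata translation.
In \emph{CAV}, pages 53--65, 2001.

\bibitem{M}
R.~McNaughton.
Infinite games played on finite graphs.
\emph{Annals of Pure and Applied Logic}, 65(2):149--184, 1993.

\bibitem{RS}
J.-F. Raskin and O.~Sankur.
Multiple-environment Markov decision processes.
In \emph{FSTTCS}, 2014. arXiv:1405.4733.

\bibitem{SVJ}
M.~Suilen, M.~van der Vegt, and S.~Junges.
A PSPACE algorithm for almost-sure Rabin objectives in multi-environment MDPs.
In \emph{CONCUR}, 2024. arXiv:2407.07006.

\bibitem{VJJ}
M.~van der Vegt, N.~Jansen, and S.~Junges.
Robust almost-sure reachability in multi-environment MDPs.
In \emph{TACAS}, 2023.

\bibitem{Z}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science}, 200(1--2):135--183, 1998.

\end{thebibliography}

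\appendix

\section{Proof of Theorem~\ref{thm:muller}}
\label{apx:muller}

This is the recursion of~\cite{M,Z}. A \emph{subgame} is a set $V$ of vertices that induces a graph without dead ends. Within $V$, the \emph{attractor} of a player to a set $U$ consists of the vertices from which that player can force a visit to $U$. It is computable in polynomial time, and its complement is a subgame that this player cannot leave.

By induction on $|V|$, we partition $V$ into vertices won by \eve{} and vertices won by \adam{}. Let $D$ be the set of colours occurring in $V$. If $D=\emptyset$, all plays have the same winner. Otherwise assume $D\in\cW$, the other case being symmetric. For each $d\in D$, let $V_d$ be the complement of \eve's attractor to the vertices with colour $d$. Solve each $V_d$ recursively. There are two cases.
\begin{itemize}
\item In some $V_d$, \adam{} wins from a nonempty set $U$. Since \eve{} cannot leave $V_d$, he also wins in $V$ from $U$, and hence from his attractor $B$ to $U$. Solve $V\setminus B$ recursively. \adam{} cannot leave this subgame and \eve{} loses if she does, so its vertices have the same winners in $V$.

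\item \eve{} wins everywhere in every $V_d$. Then she wins everywhere in $V$ by targeting the colours of $D$ in cyclic order. With target $d$, she follows a winning strategy of $V_d$ as long as the play is in $V_d$. Once the play is outside $V_d$ she forces a visit to colour $d$, and one step later she takes the next target. If the target changes infinitely often, the set of colours seen infinitely often is $D$. Otherwise a suffix of the play follows a winning strategy in some $V_d$.
\end{itemize}
Each $V_d$ has fewer colours than $V$, and $V\setminus B$ has fewer vertices. The running time therefore satisfies $R(N,c)\le c\,R(N,c-1)+R(N-1,c)+\poly(N,|C|)$, which gives the bound $(Nc)^{O(c)}$ for $c=|C|$. \qed

\section{Proof of Theorem~\ref{thm:space}}
\label{apx:space}

Give a claim $(p,K)$ the \emph{weight} $(|\Act|+1)^{|K|}$, and let $w(F)$ be the total weight of a set of claims $F$. Note that $w(F)\le2^{\poly(|\G|)}$. A legal move $(\ba,\Phi)$ from $(s,F)$ is \emph{frugal} if for every state $u$,
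\begin{itemize}
\item either $w(\Phi(u))<w(F)$,
\item or $\Phi(u)=F$ and the round in which \adam{} chooses $u$ carries every claim of $F$.
\end{itemize}
Let $\cH'$ be the game $\cH$ in which \eve{} may make only frugal moves, and loses if she has none.

\begin{lemma}
\label{lem:frugal}
A set of claims $F_0$ is fulfilled by some profile if and only if \eve{} has a winning strategy in $\cH'$ from $(s_0,F_0)$.
\end{lemma}
\begin{proof}
A winning strategy in $\cH'$ also wins in $\cH$, so one direction follows from Lemma~\ref{lem:game}. For the other, let $\bs$ fulfil $F_0$. Every truthful strategy wins, so it suffices to find one whose moves are frugal.

Suppose that the current history is $h$, the position is $(s,F)$, and all claims of $F$ hold at $h$. \eve{} chooses $\ba=\bs(h)$. For each $(p,K)\in F$ and each action $b$, fix one pair $(u,L)$ given by Lemma~\ref{lem:split}. Let $\cL_{p,K,u}$ be the family of sets $L$ fixed in this way for $(p,K)$ together with the state $u$. If this family contains a proper subset of $K$, remove $K$ from it. Put
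\[
\Phi(u)=\{(p,L)\mid (p,K)\in F,\ L\in\cL_{p,K,u}\}.
\]
All claims of $\Phi(u)$ hold at $hu$. The move is legal, because an action that sends $K$ to $u$ also sends every subset of $K$ to $u$.

Fix $u$. For each $(p,K)\in F$ there are two possibilities. The first is that $\cL_{p,K,u}=\{K\}$, and then $(p,K)$ is carried when \adam{} chooses $u$. The second is that $\cL_{p,K,u}$ consists of at most $|\Act|$ proper subsets of $K$. Their claims weigh at most $|\Act|(|\Act|+1)^{|K|-1}$ in total, which is less than the weight of $(p,K)$. If the first possibility occurs for all claims of $F$, then $\Phi(u)=F$ and all are carried. Otherwise $w(\Phi(u))<w(F)$. So the move is frugal.
\end{proof}

\paragraph{The recursion}
Let $\Win(F)$ be the set of states $s$ such that \eve{} wins $\cH'$ from $(s,F)$. Call a frugal move $(\ba,\Phi)$ from $(s,F)$ \emph{safe} if $u\in\Win(\Phi(u))$ whenever $\Phi(u)\neq F$. Safety depends only on values of $\Win$ at sets of smaller weight than $F$.

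Define a game $\cM_F$ in which \eve{} owns the states and \adam{} owns the subsets of $\St$. From $s$, \eve{} may move to $U$ if $U=\{u\mid\Phi(u)=F\}$ for some safe move $(\ba,\Phi)$ from $(s,F)$. From $U$, \adam{} moves to any $u\in U$. A player who cannot move loses. \eve{} wins an infinite play with state sequence $\rho$ if every $(p,K)\in F$ has some $t\in K$ with $\rho\notin\alpha_{t,p}$.

The states from which \eve{} wins $\cM_F$ are exactly those of $\Win(F)$. To see this, note that the objective of $\cH'$ ignores finite prefixes. Moreover, in a play of $\cH'$ that keeps $F$ forever, the persistent claims are exactly those of $F$, so the two objectives agree. A winning strategy in $\cH'$ from $(s,F)$ therefore makes only safe moves while $F$ is unchanged, and induces a winning strategy in $\cM_F$. Conversely, in $\cH'$ \eve{} can imitate a winning strategy of $\cM_F$ by safe moves. If \adam{} ever chooses $u$ with $\Phi(u)\ne F$, she switches to a winning strategy from $(u,\Phi(u))$.

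\paragraph{Space analysis}
To compute $\Win(F)$, enumerate the frugal moves from all positions $(s,F)$ one at a time. Test each for safety by recursive calls, and record the resulting edges of $\cM_F$. Colour every state by itself, and give each dead end a self-loop and one of two fresh colours, according to its owner. This makes $\cM_F$ a Muller game with $|\St|+2^{|\St|}$ vertices and $|\St|+2$ colours, which Theorem~\ref{thm:muller} solves in exponential time.

Each call stores $F$, one move, and the data needed to solve $\cM_F$, all in space $2^{\poly(|\G|)}$. The recursion from $F_0$ has depth at most $w(F_0)+1$, so the total space is $2^{\poly(|\G|)}$. By Lemma~\ref{lem:frugal}, $F_0$ can be fulfilled exactly when $s_0\in\Win(F_0)$. By Lemma~\ref{lem:cne}, running this test on each $F_T$ in turn decides whether $\G$ has a CNE. \qed

\end{document}
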